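# Faint Jumps in Regression Surfaces: the Threshold for Uniform Consistency and Minimax Rates under Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a two-dimensional regression function observed at $n$ fixed, nearly uniform design points. Its smooth part has Hölder smoothness $\alpha\ge1$, and it jumps by at least $\kappa$ along the graph of a function of Hölder smoothness $\beta>1$. We show that the jump curve can be estimated uniformly consistently, for any i.i.d. errors, if $\kappa$ exceeds a large multiple of $n^{-\alpha\beta/(2\alpha\beta+\beta+1)}$. For Gaussian errors this is impossible below a small multiple of the same number. For $\alpha=1$ and $\beta=2$ the threshold is $n^{-2/7}$. Above the threshold we bound the uniform error in terms of $n$, $\kappa$ and the number $k$ of adversarial outliers. The bound is minimax up to constants for Gaussian errors on the equidistant grid. The estimator uses the smoothness class, but not $\kappa$, $k$ or the error law, and it also tolerates any fixed fraction below one of i.i.d. replacement outliers. Without such replacement outliers we obtain a threshold of the same order for the jump height.

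**Keywords:** jump regression, edge detection, uniform consistency, minimax rate, outliers, unpredictable paths.

**AMS Subject classification:** 62G08, 62G20, 62G35, 62C20, 62H35

## 1 Introduction

An edge in an image or a fault in a geological surface is usually seen against a background that itself varies. If the contrast is low, a steep part of the background can resemble a jump, and a jump can be hidden by the background. We ask how small a jump may be before its location is lost, and how many outliers can be tolerated.

Local methods compare the observations on the two sides of a short line segment. Qiu (1997) maximized the difference of two kernel estimators over the direction of the segment. Garlipp and Müller (2004) corrected this construction and extended it to M-kernel estimators. For

$$m(x)=\widetilde m(x)+C(x_1)\,\mathbb 1\{x_2>\phi(x_1)\},\qquad x\in[0,1]^2, \tag{1}$$

they proved uniform consistency for the jump curve $\phi$ and the jump height $C$. They assume a fixed function $m$ with Lipschitz $\widetilde m$ and $C$, a twice differentiable $\phi$, and symmetric errors with more than four moments. They give no rates, and treat replacement outliers by simulation. Bengs, Eulert and Holzmann (2019) derived confidence bands from rotated kernel differences, also for a fixed regression function.

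Optimal rates are known from boundary estimation with a fixed contrast between the two sides. For a curve of smoothness $\beta>1$, the uniform rate is $(\log n/n)^{\beta/(\beta+1)}$ under random design, while an equidistant grid limits it to $n^{-1/2}$ (Korostelev and Tsybakov, 1993). For the area of the symmetric difference see Mammen and Tsybakov (1995), Li and Ghosal (2017), and the likelihood-free methods of Syring and Martin (2020) and Kim and Ohn (2026). Li and Yu (2021) treat adversarial contamination for change points in one dimension.

Faint curves have mostly been studied against a constant background. Ofir et al. (2020) search a hierarchy of curved filters and derive detection thresholds for this search. Arias-Castro et al. (2008) and Chatterjee and Zeitouni (2018) bound the threshold for detecting a path with elevated mean in a lattice of Gaussian variables. In the planar lattice their upper and lower bounds differ by logarithmic factors.

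We determine, up to a constant factor, the smallest jump for which uniform consistency is possible in model (1), and the minimax rate above it. The lower bounds are for Gaussian errors and $\beta>1$. For a Lipschitz background and $\beta=2$, the minimax risk falls from order $1$ to order $n^{-2/7}\log^2n$ when the jump grows from a small to a large multiple of $n^{-2/7}$. To our knowledge, neither this threshold nor the rate just above it was known.

Our estimator differs from that of Garlipp and Müller: its windows are long and thin, and they bend. Scanning over chains of polynomial pieces is a known device (Arias-Castro, Efros and Levi, 2010). We combine it with a median of local differences and a choice of scales that adapts to the jump and to the outliers. For the lower bound we follow the second moment approach of Arias-Castro et al. (2008). Our prior is a smooth version of the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). For $\beta>1$, two such curves separate fast enough that no logarithm is lost.

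Section 2 defines the model and the estimators, Section 3 states the results, and Section 4 compares them with earlier ones. All proofs are in the appendix.

## 2 Definitions and assumptions

For $s\ge1$ let $\|f\|_s$ be the largest of the sup-norms of the derivatives of $f$ of orders $0,\dots,\lceil s\rceil-1$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest ones. Fix $\alpha,\beta\ge1$, $L\ge2$, $D\ge1$ and $\tau\in(0,1/4]$. The numbers $\kappa\in(0,1]$ and $k\in\{0,1,\dots\}$ may depend on $n$.

**(A1)** The square $[0,1]^2$ is partitioned into measurable cells $\Delta_i\ni x_i$, $1\le i\le n$, of diameter at most $d_n:=Dn^{-1/2}$ and area at least $1/(Dn)$.

**(A2)** The function $m$ has the form (1) and belongs to the class $\Theta(\kappa)$ given by
$$\|\widetilde m\|_\alpha\le L,\qquad \|C\|_1\le L,\qquad C\ge\kappa,\qquad \|\phi\|_\beta\le L,\qquad \tau\le\phi\le1-\tau .$$

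**(A3)** The variables $Z_i^0$ are independent. With probability $1-\lambda>0$ we have $Z_i^0=m(x_i)+\epsilon_i$ with $\epsilon_i\sim F$. Otherwise $Z_i^0$ is drawn from a law $G$. Both $F$ and $G$ are arbitrary. An adversary, who knows $m$ and the sample and may randomize, then changes at most $k$ values. We observe the result $Z_1,\dots,Z_n$.

The design conditions of Garlipp and Müller imply (A1) for large $n$. We use the score function $\psi=\arctan$ and put
$$\Gamma(z)=(1-\lambda)E\psi(z+\epsilon_1)+\lambda\int\psi\,dG,\qquad \gamma=\min_{|z|\le3L}\Gamma'(z)>0 .$$
Thus $E\psi(Z_i^0)=\Gamma(m(x_i))$, and each derivative of $\Gamma$ is bounded independently of $F,G,\lambda$.

Positive constants $c$ and $K$ may change from line to line. They, and the meaning of "large $n$", depend only on $\alpha,\beta,L,D,\tau,\gamma$ and, for Gaussian errors, on the variance.

**Candidate curves.** Let $r=\lfloor\beta\rfloor$, let $a=2q+1$ be the smallest odd integer with $a\ge\alpha$, and put
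$$\Lambda=(r+1)(8r)^r,\qquad A=\Lambda(L+1)+L,\qquad A_1=(5+6\Lambda)A .$$
Fix a power of two $B\ge32r$ with $(4a+4)AB^{-\beta}\le\tau$.

Let $I\subset[0,1]$ be a dyadic interval of length $h$. A dyadic length $\ell$ is *admissible* if $\ell\le h/B$ and $\ell^\beta\ge d_n$. The $h/\ell$ dyadic subintervals of $I$ of length $\ell$ are called *pieces*. We set $w=2A\ell^\beta$, so that
$$(1+L)d_n\le w/2,\qquad (2a+2)w\le\tau h^\beta. \tag{2}$$

For a dyadic interval $J$, take $r+1$ equidistant nodes including both endpoints. Let $\mathcal P(J)$ be the set of polynomials of degree at most $r$ whose values at the nodes lie in $|J|^\beta\mathbb Z\cap[-1,2]$. Choose $P_J\in\mathcal P(J)$ for every dyadic $J\subset I$ with $|J|\ge\ell$, subject to
$$\sup_{J'}|P_{J'}-P_J|\le2A|J|^\beta\quad\text{whenever } J' \text{ is a half of } J. \tag{3}$$
Such a choice defines a function $g$ on $I$, equal to $P_J$ on each piece $J$. Let $\mathcal G(I,\ell)$ be the set of these functions which satisfy $(2a+1)w\le g\le1-(2a+1)w$.

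**Differences across a curve.** Write $Z(x)=Z_i$ for $x\in\Delta_i$. For $0\le j\le a$ put
$$c_j=(-1)^{j-q-1}\binom aj\Big/\binom{a-1}{q},\qquad y_j=y_j(t,u)=g(t)+2(2j-a)w+u .$$
For each piece $J$ define
$$M_J(g)=\frac1{2w\ell}\int_J\int_{-w}^{w}\sum_{j=0}^a c_j\,\psi\big(Z(t,y_j)\big)\,du\,dt .$$
For $\alpha=1$ this is the difference of two Gasser–Müller averages, one above $g$ and one below. Let $\widetilde M(g)$ be the $(h/2\ell)$-th largest of the numbers $|M_J(g)|$, which is a median of them.

**The estimator of the jump curve.** Let $b(\ell)=A_2(w^\alpha+d_n)$, where $A_2=A_2(\alpha,L)$ is the constant of Lemma 2 below. For each dyadic $I$, select the largest admissible $\ell$ with
$$\max_{g\in\mathcal G(I,\ell)}\widetilde M(g)\ge3b(\ell), \tag{4}$$
and let $\widehat g_I$ be a maximizer for this $\ell$. If there is no such $\ell$, let $\widehat g_I=1/2$. Joining the $\widehat g_I$ with $|I|=2^{-s}$ gives a function $\widehat g_s$ on $[0,1]$.

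Put $\phi^{(0)}=\widehat g_0$. For $s\ge1$, let $\phi^{(s)}(t)$ be the point nearest to $\widehat g_s(t)$ in the interval with centre $\phi^{(s-1)}(t)$ and radius $A_12^{-(s-1)\beta}$. Continue as long as admissible lengths exist. The last function, truncated to $[0,1]$, is our estimator $\phi_n$.

It does not use $\kappa,k,\lambda,F$ or $G$. It is unchanged if all $Z_i$ change sign, so it also handles negative jumps. For a given level $\theta$, the largest possible number of pieces with $|M_J(g)|\ge\theta$ is found by dynamic programming over the dyadic tree, since (3) links only parents and children. Hence $\phi_n$ requires polynomially many integrals $M_J$ and comparisons.

**The estimator of the jump height.** Fix a dyadic $h$ and an admissible $\ell$. For $|I|=h$ put
$$H_I(z;g)=\frac{\ell}{h}\sum_JM_J(g)-\frac1{2wh}\int_I\int_{-w}^w\Big[\psi\big(Z(t,y_0)+z\big)-\psi\big(Z(t,y_0)\big)\Big]du\,dt .$$
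This function decreases in $z$. For $t\in I$ let
$$C_n(t)=\sup\Big\{z\in[0,L]:\max_{g\in\mathcal G(I,\ell)}H_I(z;g)\ge0\Big\},\qquad\sup\emptyset=0 .$$

## 3 Consistency results

Assume (A1)–(A3) throughout, and define
$$\kappa_n^*=n^{-\alpha\beta/(2\alpha\beta+\beta+1)},\qquad T=\log n+k\kappa,$$
$$\rho_n=\max\left\{n^{-1/2},\ \Big(\frac{T}{n\kappa^2}\Big)^{\beta/(\beta+1)},\ \Big(\frac{T}{n\kappa^{2+1/\alpha}}\Big)^{\beta}\right\}.$$

**Theorem 1** *There are constants $K_0$ and $K$ such that, for large $n$, all $\kappa\in[K_0\kappa_n^*,1]$, all $k$, all $m\in\Theta(\kappa)$ and every adversary,*
$$P\Big(\sup_{t\in[0,1]}|\phi_n(t)-\phi(t)|>K\rho_n\Big)\le\frac1n .$$

Let $R_n(\kappa,k)=\inf_{\widehat\phi}\sup E\|\widehat\phi-\phi\|_\infty$, where the supremum is over $m\in\Theta(\kappa)$ and all adversaries. Here the estimators may depend on $\kappa$, $k$ and $F$. Theorem 1 gives $R_n\le K\min\{1,\rho_n\}$ for $\kappa\ge K_0\kappa_n^*$.

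**Theorem 2** *Let $\beta>1$, $F=N(0,\sigma^2)$ with $\sigma>0$, and $\lambda=0$. There are constants $c_0,c,K$ such that the following holds for large $n$.*

*(i) If $\kappa\le c_0\kappa_n^*$, then $R_n(\kappa,k)\ge1/48$, even for $k=0$.*

*(ii) For all $\kappa$ and $k$ we have $R_n(\kappa,k)\ge c\min\{1,\rho_n\}$, provided that $\rho_n\ge Kn^{-1/2}$ or that the design is the grid $\{(i/N,j/N):1\le i,j\le N\}$ with $n=N^2$.*

Note that
$$n\kappa^2\ge n\kappa^{2+1/\alpha}=(\kappa/\kappa_n^*)^{2+1/\alpha}\,n^{1/(2\alpha\beta+\beta+1)}. \tag{5}$$
Above the threshold, $\rho_n\to0$ is therefore equivalent to $k=o(n\kappa^{1+1/\alpha})$. The two theorems give the following criterion, for every design satisfying (A1).

**Corollary** *In the setting of Theorem 2, uniform consistency over $\Theta(\kappa)$ is impossible if $\kappa\le c_0\kappa_n^*$. If $\kappa\ge K_0\kappa_n^*$, it is possible if and only if $k=o(n\kappa^{1+1/\alpha})$, and then $\phi_n$ achieves it.*

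For a faint jump, the height should be estimated with small relative error. Let $\Theta_0(\kappa)$ be the subclass of $\Theta(\kappa)$ with $\|C\|_1\le L\kappa$, and put
$$v(h,\ell)=\Big(\frac1{n\ell^{\beta+1}}\Big)^{1/2}+\Big(\frac{\log n}{nh\ell^\beta}\Big)^{1/2}+\frac{k}{nh\ell^\beta}.$$

**Theorem 3** *Let $\lambda=0$ and let $n$ be large.*

*(i) For $m\in\Theta_0(\kappa)$ and every adversary, with probability at least $1-1/n$,*
$$\|C_n-C\|_\infty\le K\big(\ell^{\alpha\beta}+\kappa h+v(h,\ell)\big).$$
*If $\kappa/\kappa_n^*\to\infty$ and $k=o(n\kappa^{1+1/\alpha})$, then $h$ and $\ell$ can be chosen, depending on these sequences, so that $\|C_n/C-1\|_\infty\to0$ in probability. For $k=0$ the choice need not depend on $\kappa$.*

*(ii) In the setting of Theorem 2, let $\kappa\le c_0\kappa_n^*$. For every estimator $\widehat C$ there is an $m\in\Theta_0(\kappa)$ with $P(\|\widehat C/C-1\|_\infty\ge1/3)\ge1/4$, even without an adversary.*

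The proofs rest on four lemmas. The first says that the candidate curves approximate $\phi$ at a bounded cost in entropy per piece.

**Lemma 1** *Let $\ell$ be admissible for $I$.*

*(i) Some $g^*\in\mathcal G(I,\ell)$ satisfies $\sup_I|g^*-\phi|\le w/2$.*

*(ii) $\log\#\mathcal G(I,\ell)\le K(h/\ell+\log n)$.*

*(iii) Let $g\in\mathcal G(I,\ell)$. If at least a quarter of the pieces contain a point $t$ with $|g(t)-\phi(t)|\le(2a+2)w$, then $\sup_I|g-\phi|\le A_1h^\beta$.*

The second lemma describes the expected differences. Put $\mu(x)=\Gamma(m(x_i))$ for $x\in\Delta_i$, and
$$V(t,y)=\Gamma\big(\widetilde m(t,y)+C(t)\big)-\Gamma\big(\widetilde m(t,y)\big)\ \ge\ \gamma C(t).$$
The tail sums $s_l=\sum_{j\ge l}c_j$ equal $(-1)^{l-q-1}\binom{a-1}{l-1}/\binom{a-1}{q}$ for $1\le l\le a$. Hence
$$s_0=s_{a+1}=0,\qquad |s_l|\le1,\qquad s_{q+1}=1 .$$
For $g\in\mathcal G(I,\ell)$, $t\in I$ and $|u|<w$, let $l=l(t,u)$ be the number of $j$ for which the design point of the cell containing $(t,y_j)$ lies on or below the jump curve.

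**Lemma 2** *There is a constant $A_2=A_2(\alpha,L)$ such that*
$$\Big|\sum_jc_j\mu(t,y_j)-s_lV(t,y_0)\Big|\le b(\ell)+A_2C(t)\,w\,\mathbb 1\{1\le l\le a\}.$$
*If $1\le l\le a$, then $|g(t)-\phi(t)|\le(2a+2)w$. For $g=g^*$ we always have $l=q+1$.*

Next we control noise and outliers. Let $\overline M_J$ and $\overline H_I$ be the expectations of $M_J$ and $H_I$ when these are computed from the $Z_i^0$.

**Lemma 3** *Fix two real numbers $z_I^\pm$ for every dyadic $I$. With probability at least $1-1/n$, for all $I$, all admissible $\ell$ and all $g\in\mathcal G(I,\ell)$,*
$$\frac\ell h\sum_J|M_J(g)-\overline M_J(g)|\le Kv(h,\ell),\qquad |H_I(z_I^\pm;g)-\overline H_I(z_I^\pm;g)|\le Kv(h,\ell).$$

The last lemma shows that below the threshold even the presence of a jump cannot be detected reliably.

**Lemma 4** *In the setting of Theorem 2, let $k=0$, $\kappa\le\kappa_n^*$ and $y\in\{1/3,2/3\}$. For large $n$ there is a prior on the functions $m\in\Theta(\kappa)$ with $C\equiv\kappa$ and $\|\phi-y\|_\infty\le1/12$ under which the marginal law of the data is within total variation distance $K\kappa/\kappa_n^*$ of $N(0,\sigma^2I_n)$.*

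## 4 Comparisons and applications

Take $\alpha=1$ and $\beta=2$, which is the model of Garlipp and Müller with a bound on $\phi''$. For Gaussian errors on the grid and no outliers, Theorems 1 and 2 give the following orders.

| jump size $\kappa$ | minimax uniform risk |
|---|---|
| $\kappa\le c_0n^{-2/7}$ | $1$ |
| $K_0n^{-2/7}\le\kappa\le(\log n/n)^{2/7}$ | $\big(\log n/(n\kappa^3)\big)^2$ |
| $(\log n/n)^{2/7}\le\kappa\le n^{-1/8}\sqrt{\log n}$ | $\big(\log n/(n\kappa^2)\big)^{2/3}$ |
| $n^{-1/8}\sqrt{\log n}\le\kappa\le1$ | $n^{-1/2}$ |

The last two rows have the classical form, with $n\kappa^2$ as the effective sample size in the third. Extrapolating the third row would predict consistency as soon as $\kappa\gg\sqrt{\log n/n}$. The first row shows that this is false when the background is unknown.

The following heuristic explains the exponents. A Lipschitz background can cancel the jump outside a tube of width $\kappa$. The curve is straight to this accuracy over a length $\kappa^{1/2}$, so each such stretch carries information $n\kappa^{7/2}$. The threshold is where this is of order one. A window whose sides have comparable length $h$, as Garlipp and Müller require, has a bias of order $h$ and a standard deviation of order $1/(\sqrt n\,h)$. These balance at the larger value $n^{-1/4}$.

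For a fixed regression function, Theorems 1 and 3(i) with $\alpha=\beta=1$ and suitable $L,\tau,D$ cover every model admitted by Garlipp and Müller. They give both consistency statements for the new estimators on all of $[0,1]$, with rates, and without symmetry or moments of the errors. The simulation setting of Garlipp and Müller has no additive error and 30% uniformly distributed outliers. It is the case $F=\delta_0$, $\lambda=0.3$ of (A3), and Theorem 1 gives $\|\phi_n-\phi\|_\infty=O_P(n^{-1/2})$ there.

We do not determine the risk for $c_0\kappa_n^*<\kappa<K_0\kappa_n^*$, and the lower bounds do not cover $\beta=1$. For the jump height we identify the order of the threshold, but do not claim that the bound in Theorem 3(i) is optimal above it.

## Appendix: Proofs

We begin with two facts needed for the lower bounds. Fix a smooth $\chi:\mathbb R\to[0,1]$ which is $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Fix also a smooth $\omega:\mathbb R\to[0,1]$ which vanishes outside $(0,3)$ and is $1$ on $[1,2]$.

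**Lemma 5**

*(i) Let $\|\phi\|_\beta\le L$, let $u>0$, and let $I$ be an interval of length $h\ge n^{-1/2}$. At most $Knh(u+n^{-1/2})$ design points satisfy $x_1\in I$ and $|x_2-\phi(x_1)|\le u$.*

*(ii) There is a constant $K_2\ge1$ with the following property. Let $K_2\kappa^{1/\alpha}\le W\le1$, and let $\phi$ be smooth with $|\phi^{(p)}|\le W^{1-p}$ for $1\le p\le\lceil\alpha\rceil$. Then*
$$m_\phi(x)=-\kappa\chi\Big(\frac{x_2-\phi(x_1)}W\Big)+\kappa\,\mathbb 1\{x_2>\phi(x_1)\} \tag{6}$$
*has a smooth part with $\|\widetilde m\|_\alpha\le L$. Moreover $|m_\phi|\le\kappa$, and $m_\phi$ vanishes outside the tube $|x_2-\phi(x_1)|<W$.*

**Proof** (i) The cells of these points lie in a set of area at most $2(h+2d_n)(u+(1+L)d_n)$, and each has area at least $1/(Dn)$.

(ii) The derivatives of $(x_2-\phi(x_1))/W$ of order $1\le p\le\lceil\alpha\rceil$ are bounded by $W^{-p}$. By the chain rule, those of $\widetilde m$ are bounded by $K\kappa W^{-p}$. Treating distances below and above $W$ separately gives $\|\widetilde m\|_\alpha\le K\kappa W^{-\alpha}\le KK_2^{-\alpha}$. This is at most $L$ for large $K_2$. The remaining claims follow from the choice of $\chi$. ∎

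**Proof of Lemma 1** We use the following consequence of Lagrange's formula. A polynomial of degree at most $r$ that is bounded by $1$ at $r+1$ points of an interval $J$, with mutual distances at least $|J|/(8r)$, is bounded by $\Lambda$ on $J$.

(i) Let $P_J^*\in\mathcal P(J)$ interpolate the values of $\phi$ at the nodes, rounded to multiples of $|J|^\beta$. On $J$, the function $\phi$ is within $L|J|^\beta$ of a Taylor polynomial of degree at most $r$. This polynomial differs from $P_J^*$ by at most $(L+1)|J|^\beta$ at the nodes. Hence
$$\sup_J|P_J^*-\phi|\le A|J|^\beta .$$
The $P_J^*$ therefore satisfy (3), and the resulting $g^*$ is within $A\ell^\beta=w/2$ of $\phi$. By (2) it satisfies the restriction on the range.

(ii) There are at most $(3h^{-\beta}+1)^{r+1}$ choices of $P_I$, and $h^{-\beta}\le\sqrt n$. By (3), each of the fewer than $2h/\ell$ other polynomials has at most $(2^{\beta+2}A+1)^{r+1}$ possibilities once its parent is given.

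(iii) Let $Q=h/\ell\ge32r$. List the pieces in the hypothesis from left to right, and take every $\lfloor(Q/4-1)/r\rfloor$-th one, starting with the first. This gives $r+1$ points whose mutual distances are at least $(Q/(4r)-3)\ell\ge h/(8r)$. By (2), we have $|g-\phi|\le Ah^\beta$ at these points.

Let $P_I$ be the top polynomial in a representation of $g$. Summing (3) along the tree gives $\sup_I|g-P_I|\le4Ah^\beta$. Thus $|P_I-P_I^*|\le6Ah^\beta$ at the $r+1$ points, and so $|P_I-P_I^*|\le6\Lambda Ah^\beta$ on $I$. The triangle inequality gives the claim. ∎

**Proof of Lemma 2** Moving from $(t,y_j)$ to the design point of its cell changes $x_2-\phi(x_1)$ by at most $(1+L)d_n\le w/2$. The $y_j$ have spacing $4w$, so the design points above the curve are exactly those with $j\ge l$.

If $1\le l\le a$, then $y_0-w/2\le\phi(t)\le y_a+w/2$, which gives $|g(t)-\phi(t)|\le(2a+2)w$. For $g=g^*$ we have $y_q-\phi(t)<-w/2$ and $y_{q+1}-\phi(t)>w/2$, so $l=q+1$.

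In the rest of this proof, implied constants depend only on $\alpha$ and $L$. Since $\Gamma$, $\widetilde m$ and $C$ are Lipschitz,
$$\mu(t,y_j)=\Gamma\big(\widetilde m(t,y_j)+C(t)\mathbb 1\{j\ge l\}\big)+O(d_n).$$
The coefficients $c_j$ annihilate polynomials of degree less than $a$. Taylor's formula therefore gives
$$\sum_jc_j\Gamma\big(\widetilde m(t,y_j)+z\big)=O(w^\alpha)$$
uniformly in $z$. This settles the cases $l=0$ and $l=a+1$. In the other cases there is the additional term $\sum_{j\ge l}c_jV(t,y_j)$. Since $\Gamma''$ is bounded, $V(t,y_j)=V(t,y_0)+O(C(t)w)$, and the claim follows. ∎

**Proof of Lemma 3** Fix $I,\ell,g$ and signs $\xi_J\in\{-1,1\}$. The statistics $(\ell/h)\sum_J\xi_JM_J(g)$ and $H_I(z_I^\pm;g)$ have the form $\sum_if_i(Z_i)$, with deterministic functions satisfying
$$\|f_i\|_\infty\le K\,\frac{\operatorname{area}(\Delta_i\cap S)}{hw}.$$
Here $S$ is the union of the $a+1$ strips of integration, and has area $2(a+1)hw$. Each cell has area at most $d_n^2$. Hence both $\max_i\|f_i\|_\infty$ and $\sum_i\|f_i\|_\infty^2$ are at most $K/(nhw)$.

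The adversary therefore changes each statistic by at most $Kk/(nhw)$. By Hoeffding's inequality, $\sum_if_i(Z_i^0)$ deviates from its mean by more than $K\sqrt{x/(nhw)}$ with probability at most $2e^{-x}$.

There are $2^{h/\ell}$ sign vectors and at most $Kn$ pairs $(I,\ell)$. By Lemma 1(ii), a union bound with $x=K(h/\ell+\log n)$ has total probability at most $1/n$ if $K$ is large. Maximizing over the signs gives the sum of absolute values. ∎

**Proof of Lemma 4** *The prior.* Let $W=K_2(\kappa_n^*)^{1/\alpha}$, and let $\ell=2^{-S}$ satisfy $W\le\ell^\beta<2^\beta W$. For large $n$ we have $n^{-1/2}\le W\le\ell\le1$. The definition of $\kappa_n^*$ gives
$$n\ell W\le K(\kappa_n^*)^{-2}. \tag{7}$$
Put $\beta'=(1+\beta)/2$, so that $1<\beta'<\beta$. With independent variables $U_{j\nu}$, uniform on $[-1,1]$, define
$$\phi(t)=y+c_2\,\ell^\beta\sum_{j=0}^S2^{j\beta'}\sum_{\nu\in\mathbb Z}U_{j\nu}\,\omega\Big(\frac t{2^j\ell}-\nu\Big).$$
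At most three bumps of each level overlap. The $p$-th derivative of the term of level $j$ is therefore bounded by
$$Kc_2\,2^{-j(\beta-\beta')}(2^j\ell)^{\beta-p},\qquad 0\le p\le\lceil\alpha\rceil+\lceil\beta\rceil .$$
Since $\ell\le2^j\ell\le1$, this term has $\|\cdot\|_\beta$-norm at most $Kc_22^{-j(\beta-\beta')}$. For $p\ge1$ we also have $(2^j\ell)^{\beta-p}\le\ell^{1-p}\le W^{1-p}$.

We sum over $j$ and fix a small constant $c_2$. Then every realization satisfies $\|\phi-y\|_\beta\le1/12$ and the hypotheses of Lemma 5(ii). The prior is the law of $m_\phi$ from (6).

*The second moment.* Let $\phi^\circ$ be an independent copy of $\phi$, with coefficients $U^\circ_{j\nu}$. Let $\mathcal L$ be the likelihood ratio of the mixture with respect to $N(0,\sigma^2I_n)$, and let $E_0$ denote expectation under the latter law. Gaussian integration gives
$$E_0\mathcal L^2=E\exp\Big(\sigma^{-2}\sum_im_\phi(x_i)m_{\phi^\circ}(x_i)\Big)\le E\exp\Big(\sum_{l=1}^{2^S}X_l\Big).$$
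Here $X_l$ is $\kappa^2/\sigma^2$ times the number of design points that lie in both tubes and have first coordinate in $J_l=[(l-1)\ell,l\ell)$. The last of these intervals is taken to be closed. By Lemma 5(i) and (7), each tube contains at most $K(\kappa_n^*)^{-2}$ design points over $J_l$. In particular,
$$X_l\le K(\kappa/\kappa_n^*)^2 .$$

*Separation of the curves.* Let $\mathcal F_l$ be generated by the $U_{j\nu}$ and $U^\circ_{j\nu}$ with $\nu2^j<l$. These are the coefficients of the bumps that start to the left of $l\ell$. Thus $X_l$ is $\mathcal F_l$-measurable.

Let $l'\ge l+3$ and $t\in J_{l'}$. Choose $j\ge0$ with $2^{j+1}\le l'-l-1<2^{j+2}$, and then $\nu$ with $t/(2^j\ell)-\nu\in[1,2]$. We have $j\le S$ and
$$\nu2^j\ge t/\ell-2^{j+1}\ge l .$$
So $U_{j\nu}$ is not among the generators of $\mathcal F_l$, and it enters $\phi(t)$ with coefficient $c_2\ell^\beta2^{j\beta'}$. Conditioning on all other coefficients gives, for every $x_2$,
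$$P\big(|\phi(t)-x_2|<W\ \big|\ \mathcal F_l,\phi^\circ\big)\le\frac{W}{c_2\ell^\beta2^{j\beta'}}\le K(l'-l)^{-\beta'}.$$
We sum this over the design points in the tube of $\phi^\circ$ above $J_{l'}$, and then over $l'$. For $l'\le l+2$ we use the deterministic bound on $X_{l'}$. Since $\beta'>1$,
$$E\Big(\sum_{l'\ge l}X_{l'}\ \Big|\ \mathcal F_l\Big)\le\vartheta:=K(\kappa/\kappa_n^*)^2\qquad\text{for all } l. \tag{8}$$

*Conclusion.* We use Khasminskii's moment argument. Applying (8) repeatedly to the last index gives
$$E\Big(\sum_lX_l\Big)^p\le p!\,E\sum_{l_1\le\dots\le l_p}X_{l_1}\cdots X_{l_p}\le p!\,\vartheta^p .$$
If $\vartheta\le1/2$, then $E_0\mathcal L^2\le1/(1-\vartheta)\le1+2\vartheta$. The total variation distance $\frac12E_0|\mathcal L-1|$ is then at most $\sqrt{2\vartheta}$. For $\vartheta>1/2$ this bound is trivial. ∎

**Proof of Theorem 1** *The signal.* Put $e=c_1\kappa$ with a small constant $c_1\le\gamma/12$. If $b(\ell)\le e$, then $w^\alpha\le c_1/A_2$. We choose $c_1$ so small that this implies $A_2w\le\gamma/2$. Lemma 2 then gives, for every piece $J$,
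$$\overline M_J(g^*)\ge\gamma\kappa/2-e\ge5e\qquad\text{whenever } b(\ell)\le e. \tag{9}$$
Let $\ell_\kappa$ be the largest dyadic length with $b(\ell_\kappa)\le e$. We take $K_0\ge1$. Since $\sqrt n\,\kappa_n^*\to\infty$, for large $n$ we have $\ell_\kappa^\beta\ge c\kappa^{1/\alpha}\ge d_n$.

*The noise.* Let $K_1$ be a large constant. If $K_1\rho_n^{1/\beta}>1$, the theorem is trivial. Otherwise consider any dyadic $I$ of length $h\ge K_1\rho_n^{1/\beta}$, and put $\ell_0=\min\{h/B,\ell_\kappa\}$. This length is admissible if $K_1\ge BD$.

For every admissible $\ell\ge\ell_0$, the definitions of $\rho_n$ and $\kappa_n^*$ give
$$n\kappa^2h\ell^\beta\ge c\,n\kappa^2h\min\{h^\beta,\kappa^{1/\alpha}\}\ge cK_1T,$$
$$n\kappa^2\ell^{\beta+1}\ge c\min\big\{n\kappa^2h^{\beta+1},\ n\kappa^{2+(\beta+1)/(\alpha\beta)}\big\}\ge c\min\{K_1,K_0\}.$$
The constants $c$ do not depend on $K_0$ or $K_1$. Since $T=\log n+k\kappa$, we can make $v(h,\ell)/\kappa$ as small as we wish by taking $K_0$ and $K_1$ large. We fix them so that the first bound in Lemma 3 is at most $e/4$, and work on the event of that lemma.

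Call a piece *bad* for $g$ if $|M_J(g)-\overline M_J(g)|>e$. For every admissible $\ell\ge\ell_0$ and every $g\in\mathcal G(I,\ell)$, fewer than a quarter of the pieces are bad.

*The selected curve.* By (9), we have $\widetilde M(g^*)\ge4e$ whenever $\ell\ge\ell_0$ and $b(\ell)\le e$. In particular $\ell_0$ satisfies (4), so the selected length $\ell$ is at least $\ell_0$.

If $b(\ell)\le e$, then $\widetilde M(\widehat g_I)\ge4e$. If $b(\ell)>e$, we use (4). In both cases
$$\widetilde M(\widehat g_I)>b(\ell)+e .$$
So at least half of the pieces satisfy $|M_J(\widehat g_I)|>b(\ell)+e$. After removing the bad ones, at least a quarter of all pieces satisfy $|\overline M_J(\widehat g_I)|>b(\ell)$.

By Lemma 2, each of these pieces contains a $t$ with $1\le l(t,u)\le a$ for some $u$, and therefore with $|\widehat g_I(t)-\phi(t)|\le(2a+2)w$. Lemma 1(iii) yields
$$\sup_I|\widehat g_I-\phi|\le A_1h^\beta. \tag{10}$$

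*Combining the scales.* Let $s^*$ be the largest $s$ with $2^{-s}\ge K_1\rho_n^{1/\beta}$. We claim that $\|\phi^{(s)}-\phi\|_\infty\le A_12^{-s\beta}$ for $s\le s^*$. For $s=0$ this is (10). If it holds for $s-1$, then $\phi(t)$ lies in the interval onto which $\widehat g_s(t)$ is projected. The projection cannot increase the error, so (10) gives the claim for $s$.

The steps after $s^*$ move the estimate by at most $A_1\sum_{s\ge s^*}2^{-s\beta}$ in total. Hence $\|\phi_n-\phi\|_\infty\le3A_12^{-s^*\beta}\le K\rho_n$. ∎

**Proof of Theorem 2** (i) Choose $c_0\le1/2$ so small that the bound in Lemma 4 is at most $1/4$ for all jump heights up to $2c_0\kappa_n^*$. The mixtures for $y=1/3$ and $y=2/3$ are then within total variation distance $1/2$ of each other. Any two curves drawn from the two different priors are at distance at least $1/6$. Under one of the mixtures, an estimator therefore has error at least $1/12$ with probability at least $1/4$.

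(ii) By (i) we may assume $\kappa>c_0\kappa_n^*$. Let $\eta\in(0,1)$ be a small constant, to be fixed below.

Suppose first that $\rho_n\ge\eta^{-\beta}n^{-1/2}$. Then $h_0=\rho_n^{1/\beta}$ solves
$$n\kappa^2h_0\min\{h_0^\beta,\kappa^{1/\alpha}\}=T .$$
Put $h=\eta\min\{h_0,1\}$, $\delta=c_3h^\beta$ and $W=K_2\kappa^{1/\alpha}$. For large $n$, both $h^\beta$ and $\kappa^{1/\alpha}$ are at least $n^{-1/2}$. Consider the curves
$$\phi_0=\tfrac12,\qquad\phi_j(t)=\tfrac12+\delta\,\omega\big(3(t/h-j+1)\big),\qquad1\le j\le Q:=\lfloor1/h\rfloor .$$
For a small constant $c_3$, independent of $\eta$, they satisfy the conditions on $\phi$ in (A2), and $|\phi_j^{(p)}|\le h^{1-p}$ for $1\le p\le\lceil\alpha\rceil$. Their mutual distances equal $\delta$.

If $\delta\le W$, let $m_j=\kappa\mathbb 1\{x_2>\phi_j(x_1)\}$. If $\delta>W$, then $W\le h\le1$, so Lemma 5(ii) applies, and we let $m_j=m_{\phi_j}$. In both cases $m_j\in\Theta(\kappa)$ and $|m_j-m_0|\le2\kappa$.

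The difference $m_j-m_0$ is supported in two tubes of half-width $\min\{\delta,W\}$ over an interval of length $h$. By Lemma 5(i), the number $n_j$ of design points at which it is nonzero satisfies
$$\kappa^2n_j\le Kn\kappa^2h\min\{h^\beta,\kappa^{1/\alpha}\}\le K\eta T, \tag{11}$$
with $K$ independent of $\eta$.

*Case $k\kappa\ge\log n$.* Here (11) gives $\kappa n_1\le2K\eta k$. Couple the samples under $m_0$ and $m_1$ maximally in each coordinate. The expected number of differing coordinates is at most $n_1\kappa/\sigma$, which is at most $k/2$ for small $\eta$.

Under $m_1$, let the adversary draw the coupled sample and substitute it whenever this needs at most $k$ changes. By Markov's inequality he succeeds with probability at least $1/2$. Under $m_0$ let him do nothing. The two resulting laws are within total variation distance $1/2$, so $R_n\ge\delta/8$.

*Case $k\kappa<\log n$.* Here $T\le2\log n$, and (5) gives $Q\ge n^c$ with $c$ independent of $\eta$. Let the adversary do nothing. By (11), the Kullback–Leibler divergence of the law under $m_j$ from the law under $m_0$ is at most $2\kappa^2n_j/\sigma^2\le\frac1{10}\log Q$ for small $\eta$.

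Theorem 2.5 of Tsybakov (2009) applies to $Q+1$ hypotheses at mutual distances at least $\delta$ with this bound on the divergences. It states that, under one of them, any estimator has error at least $\delta/2$ with probability at least
$$\frac{\sqrt Q}{1+\sqrt Q}\Big(\frac45-\frac1{\sqrt{5\log Q}}\Big).$$
This exceeds $1/2$ for large $n$, so $R_n\ge\delta/4$.

In both cases $R_n\ge c\min\{1,\rho_n\}$.

Finally, let $\rho_n<\eta^{-\beta}n^{-1/2}$ and let the design be the grid. Take $\widetilde m=0$ and $C\equiv\kappa$. The constant curves at heights $(\lfloor N/2\rfloor+1/4)/N$ and $(\lfloor N/2\rfloor+3/4)/N$ give the same law of the data. Hence $R_n\ge1/(4N)\ge c\rho_n$. ∎

**Proof of Theorem 3** (i) Put $\mathcal E=\ell^{\alpha\beta}+\kappa h+v(h,\ell)$. The quantities $b(\ell)$, $d_n$, $C(t)w$ and the oscillation of $C$ on $I$ are all at most $K\mathcal E$. Let $C_I$ be the value of $C$ at the left endpoint of $I$. Put $z_I^\pm=C_I\pm K_3\mathcal E$ with a large constant $K_3$. The constants $K$ below do not depend on $K_3$.

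By Lemma 2, up to an error of at most $K\mathcal E$, the expectation $\overline H_I(z;g)$ is the average over $(t,u)$ of
$$s_lV(t,y_0)-\big[\Gamma(m(x_i)+z)-\Gamma(m(x_i))\big], \tag{12}$$
where $x_i$ is the design point of the cell containing $(t,y_0)$. This step uses $\lambda=0$.

Suppose $z=z_I^+\le L$. If $l=0$, then $s_l=0$, and (12) is at most $-\gamma z\le-\gamma K_3\mathcal E$. If $l\ge1$, then $|m(x_i)-\widetilde m(t,y_0)|\le Kd_n$. Since $s_l\le1$ and $V\ge0$, the expression (12) is at most
$$\Gamma\big(\widetilde m(t,y_0)+C_I\big)-\Gamma\big(\widetilde m(t,y_0)+z_I^+\big)+K\mathcal E\le(K-\gamma K_3)\mathcal E .$$
Thus $\overline H_I(z_I^+;g)\le(K-\gamma K_3)\mathcal E$ for every $g$.

Suppose $z_I^-\ge0$. For $g=g^*$ we have $l=q+1$ and $s_l=1$. The same calculation gives $\overline H_I(z_I^-;g^*)\ge(\gamma K_3-K)\mathcal E$.

For large $K_3$, on the event of Lemma 3, we obtain $\max_gH_I(z_I^+;g)<0$ in the first situation and $H_I(z_I^-;g^*)>0$ in the second. By monotonicity in $z$, we have $z_I^-\le C_n\le z_I^+$ on $I$. If $z_I^+>L$ or $z_I^-<0$, the corresponding inequality is trivial. This proves the error bound.

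For consistency take dyadic $h\asymp\eta_n$ and $\ell\asymp\eta_n^2\kappa^{1/(\alpha\beta)}$. By (5) and the assumptions on $\kappa$ and $k$, this choice is admissible and gives $\mathcal E/\kappa\to0$ if $\eta_n\to0$ slowly enough. For $k=0$ take instead $\ell\asymp(\kappa_n^*)^{1/(\alpha\beta)}$ and $h\asymp\ell\log n$. Then $\mathcal E\le K(\kappa_n^*+\kappa h)=o(\kappa)$.

(ii) Apply Lemma 4 with the jump heights $\kappa$ and $2\kappa$. Both priors are supported in $\Theta_0(\kappa)$ because $L\ge2$. By the choice of $c_0$, the two mixtures are within total variation distance $1/2$. No number has relative error below $1/3$ for both heights. Under one of the mixtures, the relative error is therefore at least $1/3$ with probability at least $1/4$. ∎
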